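# Sum Capacity of a Gaussian MAC with a Bufferless Energy Harvester and a Strong Buffered Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two energy harvesting nodes share a Gaussian multiple access channel (GMAC) with noise variance $\sigma^2$. Node 1 cannot store energy. Its harvest takes finitely many values, the largest being $y_{\max}$, and is known to all terminals. Node 2 has an infinite buffer and mean harvest $P$. We ask how much sum rate the missing buffer costs when $P$ is large and the other parameters are fixed. We give a theta function formula for the sum capacity and prove that its error is exactly of order $\exp(-\pi^2P^2/(4y_{\max}\sigma^2)+O(P))$. The formula shows that the cost is exponentially small in $P$ and gives the leading constant. For all sufficiently large $P$ the optimal input is unique, and node 1 uses equiprobable antipodal signalling, however large its own signal to noise ratio is. For a constant harvest we also show that, next to the corner where node 2 has its largest rate, the boundary of the capacity region is asymptotically a parabolic arc.

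**Keywords:** Energy harvesting, Gaussian multiple access channel, sum capacity, theta functions.

## I. Introduction

A sensor network may contain cheap nodes that spend energy as it arrives, together with a better equipped node that stores it. Rajesh, Deekshith and Sharma [1] modelled this by a GMAC with one node having no buffer and one having an infinite buffer (NB-IB). They expressed its capacity region through mutual informations. They also compared its sum rate numerically with that of the system in which both nodes have infinite buffers (IB-IB).

In this paper we ask how well one buffer can do the work of two. The IB-IB sum capacity needs a Gaussian output. A bufferless node sends a bounded signal, so by Cramér's theorem the output is never Gaussian. The buffered node can, however, shape its input to cancel most of the defect. We determine what remains when its mean harvest $P$ is large. For a constant harvest $A^2$ at node 1 and total received power $s=A^2+P+\sigma^2$, a Gaussian input at node 2 loses about $A^8/(12s^4)$ nats. The best input loses about $e^{-\pi^2s/(4A^2)}$. We obtain this loss up to an error $e^{-\Theta(P^2)}$, and we identify the optimal input of node 1 exactly.

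Earlier work falls into three groups. With infinite buffers, harvesting reduces to an average power constraint [2], [3]. For finite buffers, the capacity region is known to within a constant gap [4].

Without a buffer the input is peak limited. Optimal inputs are then discrete for one user [5] and for the GMAC [1], [6], [7]. For small peak powers at both users, antipodal signalling is studied in [8]. Our result on antipodal signalling has no restriction on the peak power of node 1.

For a fixed finite input at node 1, node 2 sees Gaussian mixture noise. Discreteness of its optimal input is treated in [1, Appendix A] and [9], which give no formula for the capacity. The classical bounds for non-Gaussian noise [10] and the expansions for Gaussian inputs [11] leave a gap that is polynomial in $1/P$. Stability of Cramér's theorem in relative entropy is studied in [12].

Several of our tools are borrowed. Bounding capacity through a reference output density is standard [13]. Reduction modulo the lattice of an antipodal signal appears in [14], and theta series measure the flatness of a wrapped Gaussian in [15]. Section V uses Hermite perturbations in the manner of [16].

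Section II fixes the model. Section III derives the sum capacity, and Section IV finds the optimal inputs. Section V treats the curved part of the boundary, and Section VI concludes. Two longer arguments are placed in the appendices.

## II. Model and notation

The output is $W=X_1+X_2+N$ with $N\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The harvest $Y$ of node 1 is i.i.d. on a finite set. Its largest value $y_{\max}>0$ has probability $p_{\max}>0$. Both encoders and the decoder observe $Y$. The constraints are $|X_1|\le\sqrt Y$ and $\mathbf E X_2^2\le P$.

We start from the single-letter region of [1, Theorem 3], with an explicit time sharing variable $T$. Since encoder 2 observes $Y$, we let the law of $X_2$ depend on it. The region is thus the closure of the set of rate pairs with
$$R_1\le I(X_1;W|X_2,Y,T),\quad R_2\le I(X_2;W|X_1,Y,T),\quad R_1+R_2\le I(X_1,X_2;W|Y,T),$$
for inputs that are independent given $(Y,T)$. Let $C_{\rm sum}$ be the largest sum rate, and put
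$$s=\sigma^2+P+\mathbf EY,\qquad C_{\rm IB}=\tfrac12\log(s/\sigma^2),\qquad \Delta=C_{\rm IB}-C_{\rm sum}.$$
Here $C_{\rm IB}$ is the IB-IB sum capacity, so $\Delta$ is the cost of the missing buffer.

Logarithms are natural, $\varphi_r$ is the $\mathcal N(0,r)$ density, and $S$ is equiprobable on $\{-1,1\}$. Positive constants $c,K$ and implied constants may depend on $\sigma$ and the law of $Y$, and may change from line to line. For $\lambda>0$ and $Q=e^{-\lambda}$ define
$$b(\lambda)=-\log\Big[\prod_{n\ge1}(1-Q^n)\int_0^1\prod_{n\ge1}\big|1-Q^{2n-1}e^{2\pi it}\big|\,dt\Big]=Q+\tfrac54Q^2+O(Q^3),\tag{1}$$
and set $b(\infty)=0$.

We use two elementary inequalities. Let $|X|\le1$, $m=\mathbf EX$ and $\ell=1-\mathbf EX^2$. Linear interpolation at $\pm1$ gives, for $U\in C^2[-1,1]$,
$$\Big|\mathbf EU(X)-\frac{U(1)+U(-1)}2-m\,\frac{U(1)-U(-1)}2\Big|\le\frac\ell2\max|U''|.\tag{2}$$
For densities $p,p'$, Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le D(p\|p')$ give
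$$\Big|\int k\,(p-p')\Big|^2\le 2D(p\|p')\int|k|^2(p+p').\tag{3}$$

## III. Sum capacity

### A. A fixed peak amplitude

We first fix the amplitude $A$ of node 1 and charge node 2 a price $1/(2r)$ per unit of power. For independent inputs with $|X_1|\le A$, let
$$L=h(W)-\frac{A^2+\sigma^2+\mathbf EX_2^2}{2r}-\frac12\log(2\pi r),\qquad J(A,r)=\sup L.$$
For $r>\sigma^2$ we have $J(0,r)=0$, attained only by $X_2\sim\mathcal N(0,r-\sigma^2)$.

**Theorem 1:** For fixed $A,\sigma>0$, as $r\to\infty$,
$$J(A,r)=-b\Big(\frac{\pi^2r}{4A^2}\Big)-\exp\Big(-\frac{\pi^2r^2}{4A^2\sigma^2}+O(r)\Big).$$

*Proof:* By scaling we take $A=1$. Put $\omega=\pi/2$, $q=e^{-\omega^2r/2}$, $Q=q^2$ and $b=b(\pi^2r/4)$.

*Step 1: a reference density.* By Poisson summation,
$$\vartheta(w):=4\sum_{n\in\mathbb Z}\varphi_r(w+4n)=\sum_{\nu\in\mathbb Z}q^{\nu^2}e^{i\nu\omega w}.$$
Jacobi's triple product gives $\sqrt{\vartheta(w)\vartheta(w+2)}=F(e^{i\pi w})$, where
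$$F(z)=\prod_{n\ge1}(1-Q^n)(1-Q^{2n-1}z)^{1/2}(1-Q^{2n-1}/z)^{1/2}.$$
Define
$$g(w)=\frac12\log\frac{\vartheta(w)}{\vartheta(w+2)},\qquad p_r=e^{b}\varphi_re^{-g}.$$
The function $g$ is even and satisfies $g(w+2)=-g(w)$. Also $g,g',g''$ are uniformly $O(q)$. We have
$$\sum_np_r(w+4n)=\tfrac14e^bF(e^{i\pi w}),\tag{4}$$
so $p_r$ is an even probability density by (1).

*Step 2: an upper bound for all inputs.* Let $V=\operatorname{Var}W$. The maximum entropy bound gives $L\le-\frac12(V/r-1-\log(V/r))$. It therefore suffices to treat inputs with $L>-0.15$, and these have $V\le2r$.

Let $m=\mathbf EX_1$ and $\ell=1-\mathbf EX_1^2$. Write the centred output as $W'=X_1+Z$, where $Z=X_2-\mathbf EX_2-m+N$. Let $p$ be its density and $D=D(p\|p_r)$. We have $h(W)=-D-\mathbf E\log p_r(W')$ and $V\le1+\sigma^2+\mathbf EX_2^2-\ell-m^2$. Hence
$$L\le-b-D-\frac{\ell+m^2}{2r}+\mathbf Eg(W').\tag{5}$$

Put $a=\mathbf Eg(Z+1)=-\mathbf Eg(Z-1)$. Applying (2) to $U(x)=\mathbf Eg(x+Z)$ gives
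$$|\mathbf Eg(W')-ma|\le Kq\ell.$$
To bound $a$, take $k(w)=wg(w)$. Then $\frac12[k(z+1)+k(z-1)]=g(z+1)$, and $|k|,|k''|\le Kq(1+|w|)$. Applying (2) to $U(x)=\mathbf Ek(x+Z)$ gives
$$|\mathbf Ek(W')-a|\le Kq\sqrt r\,(|m|+\ell).$$
Since $k$ is odd and $p_r$ is even, (3) gives $|\mathbf Ek(W')|\le Kq\sqrt{rD}$. The three estimates together show that $|\mathbf Eg(W')|\le Kq\sqrt r\,(D+\ell+m^2)$. For large $r$, (5) therefore yields
$$L\le-b-\frac D2-\frac{\ell+m^2}{4r}.\tag{6}$$

*Step 3: the noise keeps $D$ away from zero.* The function $F$ is analytic and nonzero on $Q<|z|<1/Q$, and $F(z)=F(1/z)$. Uniformly for $\frac12\le|\zeta|\le1$,
$$F(\zeta/Q)=(1-\zeta)^{1/2}(1+O(Q)).$$
Let $a_j$ and $c_j$ be the Laurent coefficients of $F$ and $1/F$. Moving the contour to $|z|=1/Q$ gives, uniformly in $j$,
$$a_j=Q^j\Big[(-1)^j\binom{1/2}{j}+O(Q)\Big]\quad(j\ge1),\qquad |c_j|\le KQ^{|j|}.\tag{7}$$
The second bound uses the integrability of $|1-\zeta|^{-1/2}$ on the unit circle.

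Take $j=\lceil r/(2\sigma^2)\rceil+1$. We have $|\binom{1/2}j|\ge j^{-3/2}/4$. So (4) and (7) show that the Fourier transform of $p_r$ at $j\pi$ has modulus at least $cr^{-3/2}Q^j$. On the other hand, $W'$ contains the independent summand $N$, so
$$|\mathbf Ee^{ij\pi W'}|\le e^{-\sigma^2\pi^2j^2/2}\le Q^je^{-\sigma^2\pi^2j/2}.$$
By (3),
$$D\ge cr^{-3}Q^{2j}=\exp\Big(-\frac{\pi^2r^2}{4\sigma^2}+O(r)\Big).$$
With (6), this is the required upper bound on $J$.

*Step 4: achievability.* If $X_1=S$ and $X_2$ is symmetric, then $\mathbf Eg(W)=0$ and (5) is an equality. Thus $L=-b-D$. Appendix A constructs such an $X_2$ with $D\le\exp(-\pi^2r^2/(4\sigma^2)+O(r))$. $\blacksquare$

### B. Random harvests

Define
$$\Delta^*=\max_{|r-s|\le1}\Big\{\mathbf E\,b\Big(\frac{\pi^2r}{4Y}\Big)-\frac12\Big(\frac sr-1-\log\frac sr\Big)\Big\}.$$

**Theorem 2:** Fix $\sigma$ and the law of $Y$. As $P\to\infty$,
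$$C_{\rm sum}=\frac12\log\frac s{\sigma^2}-\Delta^*-\exp\Big(-\frac{\pi^2P^2}{4y_{\max}\sigma^2}+O(P)\Big).$$
In particular,
$$\Delta=(1+o(1))\,p_{\max}\exp\Big(-\frac{\pi^2s}{4y_{\max}}\Big).$$

*Proof:* Let $H(P)=\sup h(W|Y,T)$, so that $\Delta=\frac12\log(2\pi es)-H(P)$. Time sharing makes $H$ concave. For every $P'>0$,
$$\tfrac12\log(2\pi eP')\le H(P')\le\tfrac12\log\big(2\pi e(P'+\sigma^2+\mathbf EY)\big).\tag{8}$$
The definition of $J$ gives, for every $r>0$,
$$H(P)\le\frac12\log(2\pi r)+\frac s{2r}+\mathbf EJ(\sqrt Y,r).\tag{9}$$
Equality holds when $1/(2r)$ is a supergradient of $H$ at $P$.

Consider such an $r$. Comparing $H(P)$ with $H(2s)$ and $H(P/2)$ through (8) shows that $cs\le r\le Ks$. Then (8), equality in (9) and Theorem 1 give
$$\tfrac12\big(s/r-1-\log(s/r)\big)\le e^{-cs}.$$
Hence $|r-s|\le1$ for large $P$, and
$$\Delta=\max_{|r-s|\le1}\Big\{-\mathbf EJ(\sqrt Y,r)-\frac12\Big(\frac sr-1-\log\frac sr\Big)\Big\}.$$
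Insert Theorem 1 for each positive value of $Y$. All the remainders are positive, and the one at $y_{\max}$ dominates. This proves the first claim.

Let $\beta=\mathbf Eb(\pi^2s/(4Y))$. At $r=s+x$ with $|x|\le1$, the expression defining $\Delta^*$ is at most $\beta(1+K|x|)-cx^2/s^2$. It equals $\beta$ at $x=0$. Thus $\beta\le\Delta^*\le\beta+Ks^2\beta^2$, and (1) gives the second claim. $\blacksquare$

*Example 1:* Let $Y=A^2$ be constant and $\Lambda=\pi^2s/(4A^2)$. The maximum defining $\Delta^*$ occurs at $\pi^2r/(4A^2)=\Lambda-(2+o(1))\Lambda^2e^{-\Lambda}$. Expanding there gives
$$\Delta=e^{-\Lambda}+\big(\Lambda^2+\tfrac54\big)e^{-2\Lambda}+O(\Lambda^4e^{-3\Lambda}).$$
Every further order in $e^{-\Lambda}$ can be read from $\Delta^*$. At all these orders the noise enters only through $s$.

*Example 2:* Let $Y$ be equiprobable on $\{0,E\}$, the on-off harvest used in [1]. Then
$$\Delta\sim\tfrac12\exp\big(-\pi^2(\sigma^2+P+E/2)/(4E)\big).$$

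## IV. Optimal input distributions

Inequality (6) shows that a good input at node 1 is nearly antipodal. For large $P$ the optimal one is exactly so.

**Theorem 3:** Fix $\sigma$ and the law of $Y$. For all sufficiently large $P$, the sum capacity is attained without time sharing, and the optimal conditional input laws given $Y$ are unique. Given $Y=y$, the input $X_1$ is equiprobable on $\{-\sqrt y,\sqrt y\}$ and $X_2$ is symmetric.

*Proof:* Appendix B proves the following for fixed $A>0$ and all large $r$. The supremum $J(A,r)$ is attained by a unique pair of laws, in which $X_1=AS$ and $X_2$ is symmetric.

Let $H_S(P)$ be the supremum of $h(W|Y)$ when $X_1=\sqrt Y\,S$. It is attained, by the compactness argument at the start of Appendix B. It is concave in $P$ because entropy is concave, and it satisfies (8).

Let $1/(2r)$ be a supergradient of $H_S$ at $P$. As before, $r\ge cs$. By Appendix B, restricting $X_1$ to be antipodal does not change $J(\sqrt y,r)$ for any value $y$. So $H_S(P)$ equals the right side of (9), and hence $H_S(P)=H(P)$.

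Any optimal scheme makes (9) an equality at this $r$. Its conditional input laws therefore maximize $L$ for almost every $(Y,T)$, which gives uniqueness. $\blacksquare$

A node alone on the channel needs more and more mass points as its peak signal to noise ratio grows. In the presence of a sufficiently strong buffered node, two points are optimal for the sum rate.

## V. The boundary near the corner point

Let $Y=A^2$ be constant. Measure a rate pair by the two losses
$$d_2=\tfrac12\log(1+P/\sigma^2)-R_2,\qquad d_s=C_{\rm IB}-R_1-R_2,$$
and put $\delta=A^8/(12s^4)$.

**Theorem 4:** Fix $A,\sigma>0$ and let $P\to\infty$. Uniformly over the capacity region,
$$\sqrt{d_2}+\sqrt{d_s}\ge(1-o(1))\sqrt\delta.$$
Conversely, for each $\theta\in[0,1]$ the region contains a point with $d_2=(\theta^2+o(1))\delta$ and $d_s=((1-\theta)^2+o(1))\delta$.

*Proof:* Take $A=1$. Let $G$ be standard normal and let $\mathrm{He}_k$ be the monic Hermite polynomials, so that $\mathbf E\,\mathrm{He}_k(G)^2=k!$.

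*Converse.* For each value of $T$, centre both inputs and put $Z=X_2+N$. Define
$$u_T=D(Z\|\varphi_{s-1}),\qquad v_T=D(X_1+Z\|\varphi_s)+\frac{1-\operatorname{Var}X_1}{2s}.$$
The rate and power constraints give $d_2\ge\mathbf Eu_T$ and $d_s\ge\mathbf Ev_T$. By Jensen's inequality it suffices to bound $\sqrt{u_T}+\sqrt{v_T}$, and we may assume $u_T,v_T\le\delta$. The second, third and fourth moments of the centred $X_1$ are then $1+O(s^{-3})$, $O(s^{-3/2})$ and $1+o(1)$.

Fix a nonzero $\chi\in C_c^\infty$. Put $\psi(w)=\chi(w/\sqrt s)$ and $\Psi(z)=\mathbf E\psi(z+X_1)$. Taylor expansion to fourth order and Gaussian integration by parts give
$$\int\psi\varphi_s-\int\Psi\varphi_{s-1}=\frac{\mathbf E[\chi(G)\mathrm{He}_4(G)]+o(1)}{12s^2}.$$

For a bounded function $f$ and $D=D(p\|p')\to0$, apply the Donsker–Varadhan inequality to $\pm\sqrt{2D}\,f/\|f\|$, with the norm taken in $L^2(p')$. This gives
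$$\Big|\int f(p-p')\Big|\le(1+o(1))\|f\|\sqrt{2D}.$$
We use it for $f=\psi$, $p'=\varphi_s$ and for $f=\Psi$, $p'=\varphi_{s-1}$. Both norms tend to $\|\chi\|=(\mathbf E\chi(G)^2)^{1/2}$. Since $\mathbf E\psi(X_1+Z)=\mathbf E\Psi(Z)$, we obtain
$$\sqrt{u_T}+\sqrt{v_T}\ge\frac{\mathbf E[\chi(G)\mathrm{He}_4(G)]+o(1)}{12\sqrt2\,\|\chi\|\,s^2}.$$
Letting $\chi$ approach $\mathrm{He}_4$ in $L^2(\varphi_1)$ proves the bound.

*Achievability.* Let $X_1=S$, and give $X_2$ the density
$$\varphi_P(x)\Big[1+\frac{\theta}{12P^2}\mathrm{He}_4(x/\sqrt P)\Big].$$
This is positive for large $P$ and has variance $P$. With $Z=X_2+N$,
$$\mathbf Ee^{tZ-(s-1)t^2/2}=1+\frac{\theta t^4}{12},$$
$$\mathbf Ee^{tW-st^2/2}=\Big(1+\frac{\theta t^4}{12}\Big)e^{-t^2/2}\cosh t=1+\frac{(\theta-1)t^4}{12}+O(t^6).$$

Write either series as $\sum e_kt^k$, and let $\rho$ be the corresponding variance $s-1$ or $s$. The coefficients satisfy $|e_k|\le K^k/\sqrt{k!}$. The ratio of the density to $\varphi_\rho$ is $\sum e_k\rho^{-k/2}\mathrm{He}_k(w/\sqrt\rho)$, which equals $1+\rho^{-2}(e_4\mathrm{He}_4+o(1))$ in $L^2(\varphi_\rho)$.

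The function $(1+x)\log(1+x)-x$ lies between $0$ and $x^2$ and is asymptotic to $x^2/2$ at $0$. By uniform integrability, the divergence from $\varphi_\rho$ is $(12e_4^2+o(1))\rho^{-4}$. The two divergences are $d_2$ and $d_s$ at the rate pair $R_1=I(X_1;W)$, $R_2=I(X_2;W|X_1)$. $\blacksquare$

In [1] the boundary between the two corner points is obtained by time sharing. Theorem 4 shows that this is not optimal for large $P$. The corner that favours node 2 has $d_2=0$ and $d_s\sim\delta$. At the other corner $d_2$ stays bounded away from zero. On the segment joining them, $d_2\le\delta$ therefore forces $d_s\ge(1-o(1))\delta$. The point with $\theta=1/2$ has both losses asymptotic to $\delta/4$ and lies beyond that segment.

## VI. Conclusions

When the buffered node is strong, the absence of a buffer at the other node costs an exponentially small sum rate. We gave this cost up to a remainder $e^{-\Theta(P^2)}$ and found the exponent of the remainder. We also showed that antipodal signalling at the bufferless node is exactly optimal. For a constant harvest, we showed that the boundary of the region is curved. All the results concern large $P$. We have not determined the smallest $P$ at which antipodal signalling becomes optimal.

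## Appendix A
### Construction of the input for Theorem 1

We keep the notation of the proof of Theorem 1. Put
$$r'=r-\sigma^2,\qquad\varepsilon=\sigma^2/r',\qquad M=\lfloor1/(2\varepsilon)\rfloor-3.$$
We choose an output density close to $p_r$, and then deconvolve first $N$ and then $S$.

*The output.* Note that $p_r(w)=e^b\varphi_r(w)\vartheta(w+2)/F(e^{i\pi w})$. Truncate the series of $1/F$ and define
$$\tilde p(w)=\gamma\,\varphi_r(w)\,\vartheta(w+2)\sum_{|j|\le M}c_je^{ij\pi w},$$
where $\gamma$ normalizes the integral. The function $\tilde p$ is real and even, and both $\gamma$ and $c_0$ are $1+O(Q)$. By (7), $\tilde p/p_r=1+O(Q^{M+1})$ uniformly. Bounding relative entropy by the $\chi^2$ divergence gives
$$D(\tilde p\|p_r)\le KQ^{2M+2}=\exp\Big(-\frac{\pi^2r^2}{4\sigma^2}+O(r)\Big).$$

The sum $\sum_n\tilde p(w+4n)$ equals $\vartheta(w)\vartheta(w+2)$ times a function of period 2. It therefore has period 2. Hence the Fourier transform of $\tilde p$ vanishes at all odd multiples of $\omega$.

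*Removing the noise.* For every integer $n$, the convolution of $\varphi_{r'}(x)e^{in\omega xr/r'}$ with $\varphi_{\sigma^2}$ is $q^{\varepsilon n^2}\varphi_r(w)e^{in\omega w}$. Thus $\tilde p=f_0*\varphi_{\sigma^2}$, where
$$f_0(x)=\gamma\varphi_{r'}(x)\sum_{|j|\le M}\sum_{\nu\in\mathbb Z}(-1)^\nu c_j\,q^{\nu^2-\varepsilon(2j+\nu)^2}e^{i(2j+\nu)\omega xr/r'}.$$

Put $t=2|j|$, so that $t\le1/\varepsilon-6$. By (7), the $(j,\nu)$ term of the double sum has modulus at most $Kq^{e(j,\nu)}$, where $e(j,\nu)=t+\nu^2-\varepsilon(t+|\nu|)^2$. Since $\varepsilon t\le1$, we have $2\varepsilon t|\nu|\le\nu^2/4+4\varepsilon t$. For $\varepsilon\le1/12$ this gives
$$e(j,\nu)\ge t\big(1-\varepsilon(t+4)\big)+\nu^2/2.$$
The first term on the right is concave in $t$. It equals $2(1-6\varepsilon)\ge1$ at both $t=2$ and $t=1/\varepsilon-6$, so it is at least 1 whenever $j\ne0$. The terms other than $(0,0)$ therefore sum to $O(q^{1/2}+Mq)$. As $M=O(r)$, we have uniformly in $x$
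$$f_0(x)=\varphi_{r'}(x)\big(1+O(q^{1/2})\big).\tag{10}$$
So $f_0$ is an even probability density.

*Removing the antipodal signal.* The Fourier transform of $f_0$ also vanishes at the odd multiples of $\omega$. Consequently
$$\sum_{n\in\mathbb Z}(-1)^nf_0(x+2n)=0\quad\text{for all }x,\tag{11}$$
because every Fourier coefficient of this continuous periodic function is zero. Define
$$f(x)=2\sum_{n\ge0}(-1)^nf_0(x+1+2n).$$
Telescoping gives $\frac12[f(x-1)+f(x+1)]=f_0(x)$. Identity (11) and the evenness of $f_0$ show that $f$ is even.

For $x\ge0$ we have $\varphi_{r'}(x)/\varphi_{r'}(x+2)\ge e^{2/r'}$. Since $q$ is exponentially small in $r$, (10) gives $f_0(x)>f_0(x+2)$ for large $r$. The alternating series then shows that $0<f(x)\le2f_0(x+1)$ for $x\ge0$.

Thus $f$ is an even probability density with finite variance. If $X_2$ has density $f$, then $S+X_2+N$ has density $\tilde p$. $\blacksquare$

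## Appendix B
### Proof that the maximizer of $L$ is antipodal and unique

Take $A=1$ and $r$ large.

*Existence.* Along a maximizing sequence $\mathbf EX_2^2$ is bounded, so a subsequence of the input laws converges weakly. The power is lower semicontinuous. The entropy is upper semicontinuous, because
$$h(W)=\log2+\mathbf E|W|-D\big(W\,\|\,\tfrac12e^{-|w|}\big),$$
where $\mathbf E|W|$ converges and $D$ is lower semicontinuous. So a maximizer exists.

Fix any maximizer. It has $\mathbf EX_2=0$, since centring saves power. Let $p$ now be the density of $W=X_1+Z$, where $Z=X_2+N$, and let $m,\ell$ be as before. By Step 2 of the proof of Theorem 1, $\mathbf EX_2^2\le2r$. By (6) and Theorem 1,
$$D(W-m\,\|\,p_r)+\ell+m^2\le e^{-cr^2}.\tag{12}$$

*Tails of $X_2$.* Mixing a point mass into the law of $X_2$ gives the usual Kuhn–Tucker condition [5], [9]:
$$-\mathbf E\log p(x+X_1+N)\le\alpha+\frac{x^2}{2r},\qquad\alpha=h(W)-\frac{\mathbf EX_2^2}{2r}.$$
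Averaging over $X_2$ shows that equality holds for $X_2$-almost every $x$. Theorem 1 gives $\alpha\ge0$. Moreover,
$$p(w)\ge\Pr(|X_2-x|\le1)\,\varphi_{\sigma^2}(|w-x|+2).$$
At each point of equality we therefore have $\Pr(|X_2-x|\le1)\le Ke^{-x^2/(2r)}$. Every unit interval of positive probability contains such a point. Summing over these intervals gives
$$\mathbf E\big[(1+X_2^6)\mathbf 1\{|X_2|>r/4\}\big]\le e^{-cr}.\tag{13}$$

*A competitor.* Let $W_0=S+Z$ have density $p_0$, and put $\bar p(w)=\frac12[p_0(w)+p_0(-w)]$. This is the output density when node 1 sends $S$ and node 2 sends $X_2$ with an independent random sign. The power is unchanged, so $h(p)\ge h(\bar p)$. Let $v=\log(\bar p/\varphi_r)$, which is even.

Applying (2) to $U(x)=\Pr(x+Z\in B)$ for Borel sets $B$ gives $\|p-p_0\|_1\le K(|m|+\ell)$. A shift by $m$ changes $p$ by at most $K|m|$ in $L^1$. Also $\|p_r-\varphi_r\|_1\le Kq$. With (12) and (3), these bounds give $\|\bar p-\varphi_r\|_1\le Kq$. Both densities are $K$-Lipschitz, so
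$$\|\bar p-\varphi_r\|_\infty\le Kq^{1/2}=Ke^{-\pi^2r/16}.$$
It follows that $|v(w)|\le e^{-cr}$ for $|w|\le r/2$.

For all $w$, Chebyshev's inequality gives $\frac12\varphi_{\sigma^2}(|w|+1+2\sqrt r)\le\bar p(w)\le K$. Hence $|v(w)|\le K(r+w^2)$ everywhere.

Define an odd function $k$ by $k=0$ on $[-1,1]$ and
$$k(w)=v(w)-v(w-2)-k(w-2)\qquad(w>1).$$
Then, for every $z$,
$$k(z+1)+k(z-1)=v(z+1)-v(z-1).\tag{14}$$
The recursion gives $|k(w)|\le(|w|+1)\max_{|t|\le|w|}|v(t)|$. So both $|v|$ and $|k|$ are at most
$$e^{-cr}+K(1+|w|^3)\mathbf 1\{|w|>r/2\}.$$

Let $U_v(x)=\mathbf Ev(x+Z)$ and $U_k(x)=\mathbf Ek(x+Z)$. Their derivatives can be placed on the Gaussian density of $N$. The last bound and (13) then give, on $[-1,1]$,
$$|U_v''|,\ |U_k|,\ |U_k''|\le e^{-cr},\qquad\text{and also}\quad\int k^2(p+\bar p)\le e^{-cr}.\tag{15}$$

*Comparison.* Let $\bar D=D(p\|\bar p)$. Since $\mathbf EW^2=\mathbf EW_0^2-\ell$ and $v$ is even,
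$$0\le h(p)-h(\bar p)=-\bar D-\frac\ell{2r}-\big(\mathbf Ev(W)-\mathbf Ev(W_0)\big).$$
Put $a=\frac12[U_v(1)-U_v(-1)]$. By (2) and (15),
$$\bar D+\frac\ell{2r}\le|m||a|+e^{-cr}\ell.\tag{16}$$

By (14), $a=\mathbf Ek(W_0)$. By (2) and (15), this differs from $\mathbf Ek(W)$ by at most $e^{-cr}(|m|+\ell)$. Since $k$ is odd and $\bar p$ is even, (3) and (15) give $|\mathbf Ek(W)|\le e^{-cr}\sqrt{\bar D}$. Applying (3) to the function $w\mapsto w$ gives $|m|\le K\sqrt{r\bar D}$. Substituting these bounds in (16) yields
$$\bar D+\frac{\ell}{2r}\le e^{-cr}(\bar D+\ell).$$
For large $r$ this forces $\bar D=\ell=0$, and then $m=0$. Hence $X_1$ has the law of $S$.

*Uniqueness.* With $X_1=S$, strict concavity of entropy makes the optimal output density unique. The characteristic function of $S+N$ has only isolated zeros, so the output determines the law of $X_2$. Since $-X_2$ is also optimal, that law is symmetric. $\blacksquare$
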